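# The Price of Per-File Coding in D2D Caching with User Mobility: An Asymptotically Sharp Worst-Case Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobility-aware caching for device-to-device (D2D) networks is usually optimized under the convention that every file is erasure-coded on its own. We determine how much this convention can lose. Delivery is one-hop, unicast and non-interactive. Contacts are independent and Poisson, with positive rates that differ by a factor of at most $\kappa$. A segment costs $\delta_D>0$ from a user and $\delta_N>\delta_D$ from the network. The coding gain is the cost saving of the best scheme that may code across files, divided by that of the best per-file MDS placement with unlimited code length. For fixed prices, we prove that its supremum over all such networks is
$$\frac{\sqrt{\delta_N}-\sqrt{\delta_D}}{\sqrt{\delta_N}+\sqrt{\delta_D}}\,\kappa+O(\kappa^{4/5}).$$
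The upper bound covers nonlinear codes and arbitrary cache sizes, file sizes, preferences and per-contact limits. It rests on a tight inequality between storage, D2D traffic and delivered information. The lower bound uses an explicit linear code on specially constructed, very large networks. If contact rates may vanish, there are also networks of $U$ users with gain $\Omega(U^{0.207})$.

## I. Introduction

### A. Motivations

In mobility-aware D2D caching, a user gathers segments of a requested file from the users it meets before a deadline, and buys the remainder from the network. Deng, Ahani, Fan and Yuan [1] formulated the resulting cost minimization problem. They proved it NP-hard and derived a lower bound against which placement algorithms can be measured.

That bound concerns one architecture: each file is encoded separately, and only the numbers of stored segments are optimized. A cache could instead store mixtures of files. A mixture can serve several audiences, but its recipients must download extra data to remove the files they do not want, and this traffic has a price. Two questions follow.

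- How far can the best per-file placement be from the best caching scheme of any kind?
- How does the answer depend on mobility and on the two prices?

The model of [1] suits these questions because it combines pair-dependent contact rates, user-dependent preferences and priced D2D traffic.

### B. Existing Studies

The relevant work falls into three groups.

The first group optimizes per-file placements, for fixed helpers [2] and for mobile users [1], [3]–[5]. The guarantees there are relative to the best placement of the same form. Coded caching [6], [7] combines files during delivery, and its gain comes from multicasting, which is absent here.

The second group studies storage codes for several files. When every set of nodes of a prescribed size must recover a given file, separate coding is optimal [8], [9]. When only selected sets must do so, mixing is known to help. Codes with availability [10] and codes for private information retrieval (PIR) [11] offer many disjoint recovery sets with little redundancy, but read many symbols per decoded symbol. The Hadamard code reads nearly one symbol per decoded symbol [12], but has exponentially small rate. The best symbol rate of smooth locally decodable codes was found in [13].

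The third group studies storage against traffic. For PIR from separately MDS-coded storage of rate $R$, the best download rate tends to $1-R$ as the number of files grows [14]. This has the same shape as our Theorem 2 for large $t$. Bounds for general PIR storage appear in [15]. Tian [16] recently determined the storage–bandwidth tradeoff of exact-repair regenerating codes with $d=k$, which concerns the repair of nodes storing one file.

The closest work in model is [1], and the closest in coding structure is blind interference alignment [17]. The code in Section IV-B adapts its alignment pattern to storage, with parities resembling those of zigzag codes [18]. The auxiliary variables in our converse are of the kind used in the Gray–Wyner problem [19] and in entropic Brascamp–Lieb inequalities [20]. We know of no earlier matching bounds on the gain of arbitrary codes under heterogeneous mobility and priced D2D traffic.

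### C. Our Contributions

First, for contact rates within a factor $\kappa$, we determine the worst-case coding gain including its leading constant (Theorem 1). Informally, a separately coded segment earns $\delta_N-\delta_D$ at the average contact rate of its audience. A jointly coded segment can earn $(\sqrt{\delta_N}-\sqrt{\delta_D})^2$ at the peak rate, and to leading order no more.

Second, we prove a storage–traffic inequality for arbitrary codes with disjoint access sets (Theorem 2), and give a code that meets it (Theorem 3).

Third, without a bound on the ratio of contact rates, we show that the gain can be polynomial in the number of users whenever $\delta_N>\delta_D$ (Theorem 4).

Sections II and III give the model and the main result. Section IV treats storage against traffic. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

## II. System Model

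### A. System Scenario

There are $U\ge2$ users and $F$ files. File $f$ has $k_f\ge1$ segments, and user $i$ can cache $C_i\ge0$ segments. A contact carries at most $B\ge1$ segments to the requester. These quantities are integers, and some $C_i$ is positive. User $i$ requests file $f$ with probability $P_{fi}$, and we write $w_{fi}=P_{fi}/U$.

The number $M_{ij}$ of contacts between users $i$ and $j$ before the deadline $T_D$ is Poisson with mean $\lambda_{ij}T_D$, independently across pairs. The network has *spread at most $\kappa$* if, for some $\lambda>0$,
$$\lambda\le\lambda_{ij}\le\kappa\lambda\qquad\text{for all }i\ne j.$$

### B. Caching Placement

The files $W_1,\dots,W_F$ are independent uniform strings over a finite segment alphabet. Entropy is measured in segments.

In a *general scheme*, user $i$ stores an arbitrary function $Z_i$ of the library, with $H(Z_i)\le C_i$. Suppose that $i$ requests $f$ and has contact record $M=(M_{ij})_{j\neq i}$. Each $j\ne i$ then sends a message $Y_j$ that is a function of $Z_j$ and satisfies $H(Y_j)\le BM_{ij}$. The function may depend on $(i,f,M)$, and entropies are evaluated with this triple fixed. Delivery is thus one-hop, unicast and non-interactive.

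In a *per-file placement* $\mathbf x$, user $j$ stores $x_{fj}\in\mathbb N$ MDS-coded segments of file $f$, with $\sum_fx_{fj}\le C_j$. All stored segments are distinct. The number available to user $i$ is
$$S_{fi}=x_{fi}+\sum_{j\ne i}\min(BM_{ij},x_{fj}).$$

### C. Cost Model

A general scheme pays $\delta_D\sum_jH(Y_j)+\delta_NH(W_f\mid Z_i,Y)$ for a request, where $Y=(Y_j)_j$ and $0<\delta_D<\delta_N$. Relative to having no caches, it saves
$$G=\sum_{f,i}w_{fi}\,\mathrm E\Big[\delta_NI(W_f;Z_i,Y)-\delta_D\sum_jH(Y_j)\Big].$$
Charging entropies instead of message lengths only strengthens an upper bound on $G$. Our constructions achieve their stated savings with actual segment counts.

Under a per-file placement, a user stops collecting once it has $k_f$ segments. With
$$V(\mathbf x)=\sum_{f,i}w_{fi}\,\mathrm E\min(k_f,S_{fi}),$$
the saving is
$$G_{\rm sep}(\mathbf x)=(\delta_N-\delta_D)V(\mathbf x)+\delta_D\sum_{f,i}w_{fi}\min(k_f,x_{fi}).\tag{1}$$

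The formulation in [1] also limits the number of encoded segments and charges for surplus segments. Both features reduce the saving. Our constructions therefore outperform that formulation by at least as much, while our upper bound is stated for (1).

## III. Problem Formulation and Main Result

### A. Problem Formulation

For a given network, let $G^*$ be the supremum of $G$ over all segment alphabets and general schemes. Let $G^*_{\rm sep}$ and $V^*$ be the maxima of $G_{\rm sep}$ and $V$. The *coding gain* of the network is $G^*/G^*_{\rm sep}$. We seek
$$\Gamma(\kappa)=\sup\{G^*/G^*_{\rm sep}:\text{ the network has spread at most }\kappa\}.$$
The prices are fixed and all other parameters are free. Throughout, $a=\sqrt{\delta_D/\delta_N}$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $a$.

### B. Main Result

**Theorem 1.** For $0<\delta_D<\delta_N$ and every $\kappa\ge1$,
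$$\frac{1-a}{1+a}\,\kappa\ \le\ \Gamma(\kappa)\ \le\ \frac{1-a}{1+a}\,\kappa+O(\kappa^{4/5}).$$
The same holds if per-file placements may be fractional.

*Proof:* Section V proves the upper bound against integer placements. Section VI-A proves the lower bound against fractional placements. Together they give both versions. □

## IV. Storage–Traffic Tradeoff

For an integer $t\ge2$ and $s,d\ge0$, define
$$\psi(s,d)=\min_{0\le\theta\le1}\Big[\theta^2s+\frac{(1-\theta)^2d}{t-1}\Big]=\frac{sd}{d+(t-1)s},\tag{2}$$
with $\psi(0,0)=0$. The first expression shows that $\psi$ is nondecreasing and superadditive.

### A. A Converse for Arbitrary Codes

**Theorem 2.** Let $W=(W_1,\dots,W_F)$ have independent components. Let $Z_1,\dots,Z_n$ and $Q_0$ be arbitrary. All variables take finitely many values. For each $f$, let $A_{f1},\dots,A_{ft}$ be disjoint, possibly empty, sets of nodes. Let $Y_{fj}$ be a function of $Z_j$, constant if $j\notin\bigcup_hA_{fh}$. Write $Y_f^h=(Y_{fj})_{j\in A_{fh}}$ and
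$$\Phi=\frac1t\sum_{f,h}I(W_f;Q_0,Y_f^h),\qquad S=\sum_jH(Z_j),\qquad D=\frac1t\sum_{f,j}H(Y_{fj}).$$
Then
$$\Phi\le I(W;Q_0)+\psi(S,tD).$$

Without the side information $Q_0$, this reads $1/\Phi\ge1/S+(1-1/t)/D$.

*Proof:* A genie reveals the nodes gradually, starting with the parts that appear in the most messages.

*Step 1: The genie.* Fix $\epsilon>0$ and an integer $K\geq 2$. Put $m_\ell=1+(K-\ell)F/K$ for $0\le\ell\le K$. Call $Q$ *$m$-stable* if, for every node $j$ and every finite-valued $N$ jointly distributed with $(Z_j,Q)$,
$$\sum_fI(Y_{fj};N\mid Q)\le m\,I(Z_j;N\mid Q)+\epsilon.\tag{3}$$
By data processing, $Q_0$ is $m_0$-stable.

Step $r$ of the genie selects a node $j(r)$, generates $N_r$ from $(Z_{j(r)},Q_{r-1})$ with fresh randomness, and sets $Q_r=(Q_{r-1},N_r)$. The steps form $K$ phases.

In phase $\ell<K$, the genie reveals a variable violating (3) with $m=m_\ell$, and repeats this until $Q$ is $m_\ell$-stable. Both sides of (3) depend only on the law of $(Z_j,Q,N)$, so a violating variable can be generated as required. Each step lowers $\sum_{f,j}H(Y_{fj}\mid Q)$ by more than $\epsilon$, so the phase ends. In phase $K$, the genie reveals all the $Y_{fj}$, one at a time.

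Let $R$ be the total number of steps, and define
$$\sigma_r=I(Z_{j(r)};N_r\mid Q_{r-1}),\qquad e_r=\sum_f\sum_{j\ne j(r)}I(Y_{fj};N_r\mid Q_{r-1}).$$
Let $s_\ell$ and $d_\ell$ be the decreases of $\sum_jH(Z_j\mid Q)$ and $\sum_{f,j}H(Y_{fj}\mid Q)$ during phase $\ell$.

Every step of phase $\ell$ satisfies $\sum_fI(Y_{fj(r)};N_r\mid Q_{r-1})\ge m_\ell\sigma_r$. In phase $K$ this holds because $m_K=1$ and $N_r$ is itself a message of node $j(r)$. Consequently,
$$\sum_{r\text{ in phase }\ell}(m_\ell\sigma_r+e_r)\ \le\ d_\ell\ \le\ m_{\ell-1}s_\ell+n\epsilon.\tag{4}$$
The second inequality is (3) at the start of the phase, summed over $j$, with $N$ equal to everything revealed during the phase.

*Step 2: Cutting the sequence.* Fix $0\le J\le R$. Since $Q_R$ determines all messages,
$$H(Y_f^h\mid Q_J)\le\sum_{r>J}\sum_{j\in A_{fh}}I(Y_{fj};N_r\mid Q_{r-1}),$$
and
$$\begin{aligned}H(Y_f^h\mid Q_J,W_f)&=\sum_{r>J}I(Y_f^h;N_r\mid Q_{r-1},W_f)\\&\ge\sum_{r>J:\,j(r)\in A_{fh}}\big[I(Y_{fj(r)};N_r\mid Q_{r-1})-I(W_f;N_r\mid Q_{r-1})\big].\end{aligned}$$
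Subtract, and sum over $f$ and $h$. The sets belonging to one file are disjoint, so
$$\sum_{f,h}I(W_f;Y_f^h\mid Q_J)\le\sum_{r>J}e_r+\sum_f\big[I(W_f;Q_R)-I(W_f;Q_J)\big].$$
We also have $I(W_f;Q_0,Y_f^h)\le I(W_f;Q_J)+I(W_f;Y_f^h\mid Q_J)$. Independence of the files and data processing give, for every $J'$,
$$\sum_fI(W_f;Q_{J'})\le I(W;Q_{J'})\le I(W;Q_0)+\sum_{r\le J'}\sigma_r.$$
Using this $t-1$ times with $J'=J$ and once with $J'=R$, we obtain
$$t\big(\Phi-I(W;Q_0)\big)\le t\sum_{r\le J}\sigma_r+\sum_{r>J}(\sigma_r+e_r).\tag{5}$$

*Step 3: Averaging.* Choose $J$ randomly among the phase boundaries, so that phase $\ell$ precedes the cut with probability $(m_\ell-1)/(m_\ell+t-1)$. This is possible because these probabilities decrease in $\ell$. By (5) and (4),
$$\Phi-I(W;Q_0)\le\sum_\ell\sum_{r\text{ in phase }\ell}\frac{m_\ell\sigma_r+e_r}{m_\ell+t-1}\le\sum_\ell\frac{d_\ell}{m_\ell+t-1}.$$
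By (4), $d_\ell\le\min(d_\ell,m_\ell s_\ell)+Fs_\ell/K+n\epsilon$. Moreover, $\min(d,ms)\le(m+t-1)\psi(s,d)$, because
$$\min(d,ms)\,\big(d+(t-1)s\big)\le msd+(t-1)sd.$$
Since $\sum s_\ell\le S$ and $\sum d_\ell\le tD$, superadditivity yields
$$\Phi-I(W;Q_0)\le\psi(S,tD)+FS/K+Kn\epsilon.$$
Let $\epsilon\to0$ and then $K\to\infty$. □

### B. A Matching Code

Index the nodes by $v\in\mathbb Z_t^F$. Split each file into blocks $W_f(v)\in\mathbb F_q^n$, so that it has $k=nt^F$ segments. With $\mathbf e_g$ the $g$th unit vector and $c=t+F-1$, node $v$ stores the $c$ blocks
$$X(v)=\Big(W_1(v),\dots,W_F(v);\ \ \sum_{g=1}^FW_g(v+r\mathbf e_g),\ r=1,\dots,t-1\Big).\tag{6}$$

**Theorem 3.** For every $f$ and $h\in\mathbb Z_t$, the nodes in $A_{fh}=\{v:v_f=h\}$ hold $kc/t$ segments, and these determine $W_f$. The code meets Theorem 2 with equality.

*Proof:* The uncoded blocks give $W_g(v)$ for all $g$ and all $v\in A_{fh}$. For $g\ne f$, the point $v+r\mathbf e_g$ stays in $A_{fh}$. Hence the $r$th parity at $v$ reveals $W_f(v+r\mathbf e_f)$, and these blocks complete the file. When nodes send their entire contents and $Q_0$ is constant, we have $S\le kc$, $tD\le Fkc$ and $\Phi=Fk=\psi(kc,Fkc)$. □

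## V. Upper Bound on the Coding Gain

Theorem 2 does not apply directly to a mobile network. Contact sets overlap, popularities differ, and a user can reuse its own cache as free side information for every file. We first extract prices for cache space from an optimal per-file placement. We then sample configurations to which Theorem 2 applies.

### A. Prices for Cache Space

Fix a network of spread at most $\kappa$ and a general scheme with saving $G$. Put $p=1-e^{-\kappa\lambda T_D}$, which bounds every contact probability from above.

**Lemma 1.** Let $0<\epsilon\le1/2$. There are numbers $\nu_j\ge0$, sets of users $\mathcal R_f$, and, for $i\in\mathcal R_f$, sets $A=A(f,i,M)$ of users met by $i$, with the following properties. The event $j\in A$ depends on $M$ only through $M_{ij}$, and with $w_f=\sum_{i\in\mathcal R_f}w_{fi}$:

- (a) $\sum_j\nu_jC_j\le V^*/(1-\epsilon)$.
- (b) $w_{fi}\le\nu_i$ for $i\in\mathcal R_f$.
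- (c) $\sum_{i\in\mathcal R_f}w_{fi}\Pr(j\in A)\le\nu_j$ for all $f,j$.
- (d) If $j\in A$, then $w_f\le u_j$, where $u_j=\kappa\nu_j/((1-\epsilon)p)$.
- (e) $G/\delta_N\le5V^*/\epsilon+\sum_f\Sigma_f$, where
$$\Sigma_f=\sum_{i\in\mathcal R_f}w_{fi}\,\mathrm E\Big[I(W_f;Z_i,Y_A)-a^2\sum_{j\in A}H(Y_j)\Big].$$

*Proof:* See Appendix A. □

### B. Proof of the Upper Bound

Let $0<\epsilon\le a^2/4$, and set
$$t=\lceil\epsilon^{-3}\rceil,\qquad\tau=(1-\epsilon)t,\qquad\eta=\epsilon/t,\qquad L=\lceil1/\epsilon\rceil.$$
By Chebyshev's inequality, $\pi=\Pr(\mathrm{Poisson}(\tau)\le t-1)$ is at least $1-\epsilon$. Put
$$b=a^2-\tau\eta/\pi\ge a^2-2\epsilon,\qquad\theta=1-\sqrt{b(1-1/t)}=1-a+O(\epsilon).$$
Theorem 2 and (2) give
$$\Phi-bD\le\theta^2S+I(W;Q_0).\tag{7}$$
Files with $w_f=0$ have $\Sigma_f=0$ and are ignored.

*Step 1: Sampling.* Let $\bar A$ contain each user independently with probability $p$. Give each user $i$ an independent unit-rate Poisson process of *trials* on $[0,\infty)$.

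Given $\bar A$, each trial of $i$ receives an independent contact record with independent coordinates. For $j\notin\bar A$, set $M_{ij}=0$. For $j\in\bar A$, make $M_{ij}$ positive with probability $(1-e^{-\lambda_{ij}T_D})/p$, and in that case draw it from its Poisson law conditioned on being positive. Averaged over $\bar A$, each record has the law of Section II.

A trial of $i\in\mathcal R_f$ is a *retrieval of $f$* if its position is at most $\tau w_{fi}/w_f$. Given $\bar A$, file $f$ therefore has a Poisson$(\tau)$ number of independent, identically distributed retrievals. Each belongs to user $i$ with probability $w_{fi}/w_f$. For a retrieval $q$ with set $A_q$, write
$$I_q=I(W_f;Z_i,Y_{A_q}),\qquad D_q=\sum_{j\in A_q}H(Y_j).$$
Then $\mathrm E[I_q-a^2D_q]=\Sigma_f/w_f$. All entropies below are evaluated for a fixed sample, and expectations are over the sample.

*Step 2: One popularity level.* For $z>0$, let $\mathcal F_z=\{f:z<w_f\le Lz\}$. Let $W_{>z}$ denote the files with $w_f>z$. Call user $j$ *heavy* if $\nu_j>\eta pz$. Let $Q_0$ consist of:

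- the files $W_{>Lz}$;
- the caches of the heavy users in $\bar A$;
- the tuple $O_z$ of caches of all users $i$ having a trial in $[0,\tau\nu_i/z]$.

By (b), $O_z$ contains the requester's own cache for every retrieval of a file in $\mathcal F_z$.

From each $A_q$, delete the heavy users and every other user that occurs in another retrieval of the same file. Let $D_q'$ be the sum of the entropies of the messages lost through the second kind of deletion. The remaining messages, together with $Q_0$, carry at least $I_q-D_q'$ information about $W_f$. If a file has more than $t$ retrievals, discard all of them.

We use the following Poisson identity, conditionally on $\bar A$. The expected sum over retrievals of a function of the retrieval and of the others equals $\tau$ times its expectation for one retrieval and an independent copy of the whole collection.

In this identity, the retrieval is kept with probability $\pi$, independently of its own data and of $\bar A$. By (c), a non-heavy $j\in\bar A$ occurs in another retrieval with probability at most $\tau\nu_j/(pw_f)\le\tau\eta$. Hence, for $f\in\mathcal F_z$,
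$$\mathrm E\sum_{q\text{ kept}}(I_q-D_q'-bD_q)\ge\tau\pi\,\mathrm E[I_q-bD_q]-\tau^2\eta\,\mathrm ED_q=\tau\pi\frac{\Sigma_f}{w_f}.$$

Each file now has at most $t$ disjoint sets, which we pad with empty sets. By (d), they lie in $\{j\in\bar A:u_j>z\}$. Independence of the files gives
$$I(W_{\mathcal F_z};Q_0)\le I(W_{\mathcal F_z};O_z\mid W_{>Lz})+\sum_{j\in\bar A\text{ heavy}}C_j.$$
Apply (7) to the files in $\mathcal F_z$ and take expectations:
$$\frac{\tau\pi}{t}\sum_{f\in\mathcal F_z}\frac{\Sigma_f}{w_f}\le\theta^2\sum_{j:\,u_j>z}pC_j+\sum_{j:\,\nu_j>\eta pz}pC_j+\mathrm E\,I(W_{\mathcal F_z};O_z\mid W_{>Lz}).\tag{8}$$

*Step 3: The requesters' own caches.* Define $g(z)=z\,\mathrm EH(O_z\mid W_{>z})$, so that $0\le g\le\tau\sum_i\nu_iC_i$. Splitting each trial interval into $L$ equal parts writes $O_z$ as a union of $L$ tuples, each sampled like $O_{Lz}$. Subadditivity gives $\mathrm EH(O_z\mid W_{>Lz})\le g(Lz)/z$. The last term of (8) is therefore at most $(g(Lz)-g(z))/z$. For $0<z_0<z_1$,
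$$\int_{z_0}^{z_1}\frac{g(Lz)-g(z)}z\,dz\le\int_{z_1}^{Lz_1}\frac{g(z)}z\,dz\le\tau\ln L\sum_i\nu_iC_i.$$

*Step 4: All levels.* Integrate (8) over an interval $[z_0,z_1]$ containing every $z$ with $\mathcal F_z\neq\emptyset$. File $f$ is present on an interval of length $w_f(1-1/L)$, so
$$\frac{\tau\pi}t\Big(1-\frac1L\Big)\sum_f\Sigma_f\le\Big(\frac{\theta^2\kappa}{1-\epsilon}+\frac1\eta+\tau\ln L\Big)\sum_j\nu_jC_j.$$
The coefficient on the left is at least $(1-\epsilon)^3$. With (a) and (e), this gives
$$G\le\delta_N\big[(1-a)^2\kappa+O(\epsilon\kappa+\epsilon^{-4})\big]V^*.$$
Take $\epsilon=(a^2/4)\kappa^{-1/5}$. Since (1) implies $G^*_{\rm sep}\ge\delta_N(1-a^2)V^*$, the upper bound of Theorem 1 follows. □

## VI. Performance of Coding Across Files

### A. Proof of the Lower Bound

Take $t$ large, $F=\lceil(1/a-1)t\rceil$ and $c=t+F-1$. For each *type* $v\in\mathbb Z_t^F$ and each file $f$, create $N$ users that request only $f$. Thus $U=NFt^F$. Set $C_i=B=1$.

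Users $(v,f)$ and $(v',f')$ meet at rate $\kappa\lambda$ if $v_f=v'_f$ or $v_{f'}=v'_{f'}$, and at rate $\lambda$ otherwise. In words, every topic divides the population into $t$ communities, and a user meets the community of its own topic more often. Let $p_1$ and $p_0$ be the contact probabilities at the high and the low rate.

Fix $\epsilon\in(0,1)$, and use the code (6) with $n=\lfloor(1-\epsilon)NFp_1/c\rfloor$. As $N\to\infty$, the file size is $k\sim(1-\epsilon)Up_1/c$. Encode the $nc$ segments of $X(v)$ with a Reed–Solomon code of length $NF$, and give one coded segment to each user of type $v$.

By the law of large numbers, with probability $1-o(1)$ a user $(v,f)$ meets at least $nc$ users of every type $v'$ with $v'_f=v_f$. It then downloads exactly $nc$ segments per type and decodes by Theorem 3. Otherwise it uses only the network. Therefore
$$G^*\ge(1-o(1))\,k\,(\delta_N-\delta_Dc/t).$$

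Now take any per-file placement, possibly fractional. Among the $U/F$ users requesting a given file, a fraction at most $2/t$ meet a given user at the high rate. Also, $\mathrm E\min(M_{ij},x)\le x\Pr(M_{ij}\ge1)$, and a user's own cache saves at most $\delta_N$. Hence
$$G_{\rm sep}\le\delta_N+(\delta_N-\delta_D)\frac UF\Big(p_0+\frac{2p_1}t\Big).$$
Letting $N\to\infty$ gives
$$\Gamma(\kappa)\ge(1-\epsilon)\,\frac Fc\cdot\frac{\delta_N-\delta_Dc/t}{\delta_N-\delta_D}\cdot\frac1{p_0/p_1+2/t}.$$
Finally, let $\epsilon\to0$, $\lambda\to0$ and $t\to\infty$. Then $p_0/p_1\to1/\kappa$, $c/t\to1/a$ and $F/c\to1-a$. The right side tends to $\kappa(1-a)/(1+a)$. □

### B. Performance Comparison

In this limit, the coded scheme needs no backhaul and pays $\sqrt{\delta_D\delta_N}$ per requested segment. The table evaluates the limiting formulas.

| $\delta_N/\delta_D$ | Rate of code (6) | D2D traffic per requested segment | Leading constant of $\Gamma$ |
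|---|---|---|---|
| 4 | 0.500 | 2.00 | 0.333 |
| 10 | 0.684 | 3.16 | 0.519 |
| 30 | 0.817 | 5.48 | 0.691 |
| 100 | 0.900 | 10.00 | 0.818 |

For example, take the prices $\delta_D=1$ and $\delta_N=30$ used in [1], and $\kappa=10$. There are networks where the coded scheme pays less than $5.5$ per requested segment, while every per-file placement pays more than $26.4$.

### C. Scalability

The networks above have exponentially many user types. Large gains also occur in much smaller networks, although we do not obtain the sharp constant there.

**Theorem 4.** Fix $0<\delta_D<\delta_N$, and allow zero contact rates. For every sufficiently large $r$, there is a network with $U=2\cdot4^r$ users and coding gain $\Omega(U^{\log_4(4/3)})$, where $\log_4(4/3)>0.207$.

*Proof:* See Appendix B. □

## VII. Conclusions

For one-hop, non-interactive unicast delivery with Poisson contacts, the worst-case price of per-file coding is linear in the spread of the contact rates, with leading constant $(\sqrt{\delta_N}-\sqrt{\delta_D})/(\sqrt{\delta_N}+\sqrt{\delta_D})$. A linear code whose holders simply forward what they store approaches this constant. Nonlinear placement and recoding at the sender cannot improve it.

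The result is a worst-case law, and it does not assert a large gain for a typical mobility trace. The exact value of $\Gamma(\kappa)$ for small $\kappa$ remains open, as do the smallest networks that approach the constant and the effect of interactive delivery.

## Appendix A

We prove Lemma 1. Let $\mathbf x$ maximize $V$. Since $V$ is nondecreasing, we may assume that every cache is full. Let $\mu_j$ be the largest increase of $V$ obtainable by adding one segment at user $j$, ignoring its capacity. Define
$$\nu_j=\frac{\mu_j}{1-\epsilon},\qquad\mathcal R_f=\{i:\Pr(S_{fi}\ge k_f/2)<\epsilon\},$$
$$A=\{j\ne i:\ x_{fj}<\min(k_f/2,BM_{ij}),\ w_f\le u_j\}.$$
Property (d) holds by definition.

*Property (a).* The marginal value of a segment is nonincreasing in every coordinate of $\mathbf x$. Removing any segment from cache $j$ therefore loses at least $\mu_j$, since otherwise replacing it with the best addition would improve $\mathbf x$. Build $\mathbf x$ from zero, one segment at a time. Each segment placed at $j$ then gains at least $\mu_j$, so $\sum_j\mu_jC_j\le V^*$.

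*Properties (b) and (c).* For a request $(f,i)$, write $T_j=\min(BM_{ij},x_{fj})$. Suppose that $x_{fj}<k_f/2$, and add a segment of $f$ at $j$.

For $i\in\mathcal R_f\setminus\{j\}$, this raises $\min(k_f,S_{fi})$ by one whenever $BM_{ij}>x_{fj}$ and $S_{fi}-T_j<k_f/2$. These events are independent, and the second has probability at least $1-\epsilon$. If $j\in\mathcal R_f$, user $j$ itself benefits with probability at least $1-\epsilon$. Hence
$$\sum_{i\in\mathcal R_f\setminus\{j\}}w_{fi}\Pr(BM_{ij}>x_{fj})+w_{fj}\mathbf 1\{j\in\mathcal R_f\}\le\nu_j.\tag{9}$$
This proves (c), since $j\notin A$ when $x_{fj}\ge k_f/2$. It also proves (b), since $j\in\mathcal R_f$ forces $x_{fj}<k_f/2$.

*Property (e).* For $i\notin\mathcal R_f$, the delivered information is at most $k_f\le(2/\epsilon)\mathrm E\min(k_f,S_{fi})$. These requests contribute at most $2V^*/\epsilon$ to $G/\delta_N$.

Let $\mathcal E_f=\{j:x_{fj}<k_f/2,\ w_f>u_j\}$. For $i\in\mathcal R_f$ and every contact record,
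$$I(W_f;Z_i,Y)\le2\min(k_f,S_{fi})+\sum_{j\in\mathcal E_f\setminus\{i\}}BM_{ij}+I(W_f;Z_i,Y_A).\tag{10}$$
This is immediate if $S_{fi}\ge k_f/2$. Otherwise every $j\notin A\cup\mathcal E_f\cup\{i\}$ has $BM_{ij}=T_j$, so these users send at most $S_{fi}$ in total.

It remains to bound the middle term of (10). Write $\Lambda=\lambda T_D$. For a Poisson variable $M$ with mean $m\le\kappa\Lambda$ and an integer $y\ge0$,
$$\mathrm E(M-y\mid M>y)\le\mathrm E(M\mid M>0)=\frac m{1-e^{-m}}\le\frac{\kappa\Lambda}p.$$
Indeed, the successive probability ratios of $M-y$ given $M>y$ are $m/(y+r+1)$ for $r\ge1$. They decrease in $y$, so the conditional law decreases stochastically. Taking $y=\lfloor x/B\rfloor$ gives
$$\mathrm E(BM-x)^+\le\frac{B\kappa\Lambda}p\Pr(BM>x).\tag{11}$$

Fix $j\in\mathcal E_f$, and let the next sums run over $i\in\mathcal R_f\setminus\{j\}$. Since $\nu_j<(1-\epsilon)pw_f/\kappa$, inequality (9) implies
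$$\sum_iw_{fi}\Pr(BM_{ij}>x_{fj})\le(1-\epsilon)\frac p\kappa\sum_iw_{fi}.$$
By (11) and $\mathrm EM_{ij}\ge\Lambda$,
$$\sum_iw_{fi}\,\mathrm E(BM_{ij}-x_{fj})^+\le(1-\epsilon)\sum_iw_{fi}\,\mathrm E\,BM_{ij}.$$
Equivalently, $\sum_iw_{fi}\,\mathrm E\,BM_{ij}\le\epsilon^{-1}\sum_iw_{fi}\,\mathrm ET_j$.

Now fix $i\in\mathcal R_f$ and order the set $\mathcal E_f\setminus\{i\}$. Each of its $T_j$ is below $k_f/2$, so, summing over this set,
$$\sum_jT_j\,\mathbf 1\Big\{\sum_{l<j}T_l<k_f/2\Big\}\le\min(k_f,S_{fi}).$$
Each indicator is independent of $T_j$ and has mean at least $1-\epsilon$. The middle term of (10) thus contributes at most $V^*/(\epsilon(1-\epsilon))\le2V^*/\epsilon$.

Dropping the D2D charges outside $A$ only increases the saving. The three error terms total at most $2V^*/\epsilon+2V^*+2V^*/\epsilon\le5V^*/\epsilon$. □

## Appendix B

We prove Theorem 4. Let $\epsilon=(\delta_N-\delta_D)/(2\delta_N)$, and let $F$ be the largest power of two not exceeding $\epsilon(4/3)^r$. Index the files by a subspace $\mathcal F\subseteq\mathbb F_2^r$ of size $F$. Put
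$$J_f=\{(\ell,f_\ell):1\le\ell\le r\}\subseteq[r]\times\{0,1\}.$$
By linearity, the number
$$c=\sum_{g\in\mathcal F}2^{|J_f\cap J_g|}=\sum_{g\in\mathcal F}2^{r-\mathrm{wt}(g)}$$
does not depend on $f$. A uniformly random subspace of size $F$ contains each nonzero vector with probability at most $F/2^r$. We may therefore choose $\mathcal F$ with $c\le2^r+F(3/2)^r\le(1+\epsilon)2^r$.

*The code.* There is one helper for each $v\in\{0,1\}^{[r]\times\{0,1\}}$. Each file has $k=4^r$ segments $W_g(v')$, indexed in the same way. Helper $v$ stores $c$ linear combinations, with distinct indeterminate coefficients, of all $W_g(v')$ such that $v'$ agrees with $v$ outside $J_g$.

Consider the community of $2^r$ helpers with $v|_{J_f}=h$. The symbol $W_g(v')$ occurs there exactly when $v'$ agrees with $h$ on $J_f\setminus J_g$. In particular, all of $W_f$ occurs. Assign each occurring symbol to the helper obtained from $v'$ by overwriting its coordinates in $J_f\cap J_g$ with those of $h$. This helper lies in the community and its combinations involve the symbol. Each helper is assigned exactly $c$ symbols.

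The community's linear system is thus square, and its nonzero entries contain a perfect matching. Its determinant is a nonzero polynomial. Over a large enough field, one choice of coefficients makes all $F2^r$ determinants nonzero. Every community then delivers its file with $c2^r\le(1+\epsilon)k$ segments.

*The network.* Helpers have cache size $c$ and request a uniformly random file. Set $B=c$. Add $4^r$ users without caches, divided evenly among the pairs $(f,h)$. Such a user requests $f$, and its contact rates with its community are large enough that it meets all those helpers with probability at least $1/2$. All other rates are zero. Then
$$G^*\ge\frac k4\big(\delta_N-(1+\epsilon)\delta_D\big)\ge\frac k8(\delta_N-\delta_D).$$
A separately coded segment can serve only $2^r/F$ requesters, and its holder with probability $1/F$. Therefore
$$G^*_{\rm sep}\le\frac{\delta_N}U\cdot4^rc\cdot\frac{2^r+1}F\le\frac{2\delta_Nk}F.$$
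The gain is $\Omega(F)=\Omega((4/3)^r)$. □

## References

[1] T. Deng, G. Ahani, P. Fan, and D. Yuan, "Cost-optimal caching for D2D networks with user mobility: Modeling, analysis, and computational approaches," arXiv preprint, May 2017.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," *IEEE Trans. Wireless Commun.*, 2017.

[4] K. Poularakis and L. Tassiulas, "Code, cache and deliver on the move: A novel caching paradigm in hyper-dense small-cell networks," *IEEE Trans. Mobile Comput.*, 2017.

[5] J. Pedersen, A. Graell i Amat, I. Andriyanova, and F. Brännström, "Optimizing MDS coded caching in wireless networks with device-to-device communication," arXiv:1701.06289.

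[6] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," arXiv:1209.5807.

[7] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," arXiv:1405.5336.

[8] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, 1996.

[9] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1999.

[10] A. S. Rawat, D. S. Papailiopoulos, A. G. Dimakis, and S. Vishwanath, "Locality and availability in distributed storage," arXiv:1402.2011.

[11] A. Fazeli, A. Vardy, and E. Yaakobi, "PIR with low storage overhead: Coding instead of replication," arXiv:1505.06241.

[12] J. Blocki and J. Zhang, "Amortized locally decodable codes," arXiv:2502.10538.

[13] H. Sun and S. A. Jafar, "On the capacity of locally decodable codes," arXiv:1812.05566.

[14] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," *IEEE Trans. Inf. Theory*, 2018.

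[15] T. Guo, R. Zhou, and C. Tian, "New results on the storage-retrieval tradeoff in private information retrieval systems," arXiv:2008.00960.

[16] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189.

[17] C. Wang, T. Gou, and S. A. Jafar, "Aiming perfectly in the dark: Blind interference alignment through staggered antenna switching," arXiv:1002.2720.

[18] I. Tamo, Z. Wang, and J. Bruck, "Zigzag codes: MDS array codes with optimal rebuilding," *IEEE Trans. Inf. Theory*, 2013.

[19] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, 1974.

[20] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "Brascamp–Lieb inequality and its reverse: An information theoretic view," in *Proc. IEEE ISIT*, 2016.
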